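# Three steps suffice and two do not: minimax rates for blind estimation of block model parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the link probabilities of a dense two-block planted partition model can be estimated from a fixed number of noiseless snapshots of a diffusion on the unobserved network. The answer depends on the sampling time. After one step, no consistent estimator exists. After two steps, the minimax error on $n$ nodes is of order $n^{-1/2}$. From the third step on, it is of order $n^{-1}$, as if every edge were observed, and two snapshots attain this rate without side information. The estimator uses the fact that neighbor counts are integers. The lower bounds rest on a density estimate, accurate to a constant factor in dimension proportional to $n$, for successive products of a random adjacency matrix with a few vectors.

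## 1. Introduction

A network with adjacency matrix $A\in\{0,1\}^{n\times n}$ and degree matrix $D$ is drawn once from a stochastic block model (SBM) and stays hidden. A diffusion is run on it from $s$ independent, unobserved initial states, and each run is recorded only at time $T$. The data are
$$X=L^TZ\in\mathbb R^{n\times s},\qquad L=D^{-1/2}AD^{-1/2},\tag{1.1}$$
where $Z$ has independent standard Gaussian entries. We ask for the smallest error with which the link probabilities can be estimated from $X$.

### 1.1. Motivation

Schaub, Segarra, and Tsitsiklis [1] posed this problem. They treat the sample covariance as a proxy for $\mathcal L^{2T}$, where $\mathcal L$ is the normalized version of $\mathbb EA$. Since $\mathcal L$ is unchanged when all link probabilities are rescaled, they take the density of the network as side information. For two equal blocks they then bound the error of an eigenvalue estimator [1, Section 5.3]. On dense networks, their bound is of order $(\log n/n)^{1/(4T)}$ even with unlimited snapshots.

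This leaves open whether side information is needed, how fast the error can decay, and what role $T$ plays. The answers turn out to lie in the fluctuations of $L$ around $\mathcal L$, which a covariance proxy counts as error.

### 1.2. Contributions

We find the minimax rate at every fixed sampling time, for dense networks and a fixed number $s\ge3$ of snapshots (Theorem 4.1).

First, we prove lower bounds against all estimators in the noiseless model (Theorem 4.2). At $T=1$ side information is indeed necessary. At $T\le2$ the rate $n^{-1/2}$ cannot be beaten, even if the density and the partition are known.

Second, we give an estimator with error of order $n^{-1/2}$ at $T=2$ that is told neither the density nor the partition.

Finally, we show that for $T\ge3$ a closed-form correction lowers the error to order $n^{-1}$ (Algorithm 1 and Theorem 4.3). This is optimal even for an observer of $A$.

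### 1.3. Related work

Most theory for blind community detection concerns the partition [2, 3]. Bayesian methods fit parameters too, but come without rates [4]. Parameter estimation has been analyzed for other observation models, including a long gossip trajectory [5], aggregated counts with a known design [6], and an epidemic cascade [7]. When the network is observed, the rate $n^{-1}$ is classical [8]. For (1.1), we know of no earlier minimax rate for the parameters.

Several of our tools are borrowed. Finding a hidden unit of measurement with a periodogram goes back at least to Kendall [9]. Lemma 2.1 is a quantitative special case of state evolution [10]. The density estimate follows the tilting and Fourier method used to count graphs with given degrees [11, 12]. The new difficulty is that most of our constraints are real-valued, depend on the graph, and are imposed at polynomially fine precision. To handle it we use the density of random subset sums, as in [13], and an invertibility theorem of Nguyen [14].

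### 1.4. Outline

Section 2 fixes notation and Section 3 states the problem. Section 4 presents the results and the ideas behind them, and Section 5 proves them. Section 6 discusses their limits. Three technical proofs are in the Appendix.

## 2. Preliminaries

### 2.1. The planted partition model

Let $n$ be even and let $\sigma\in\{\pm1\}^n$ have sum zero. The entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with mean $p$ if $\sigma_i=\sigma_j$ and $q$ otherwise. As in [1], self-loops are allowed and $p>q$. The parameter $\theta=(p,q)$ lies in $\Theta=\{0<q<p<1\}$. Set
$$\rho=\frac{p+q}2,\qquad \mu=\frac{p-q}{p+q},\qquad \mathcal L=\frac{\mathbf 1\mathbf 1^\top+\mu\sigma\sigma^\top}{n},\qquad W=\frac{A-\mathbb EA}{\rho\sqrt n},$$
and $h=W\mathbf 1$, $h'=W\sigma$, $\Lambda=n\rho D^{-1}$. Then
$$L=\Lambda^{1/2}\big(\mathcal L+W/\sqrt n\big)\Lambda^{1/2},\qquad \Lambda^{-1}=I+\operatorname{diag}(h)/\sqrt n .\tag{2.1}$$
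For $i$ in block $a\in\{\pm1\}$ and $j$ in block $b$, we have $n\operatorname{Var}W_{ij}=\nu_{ab}:=\nu+ab\,\nu'>0$, where
$$\nu=1/\rho-1-\mu^2,\qquad \nu'=\mu(1/\rho-2).\tag{2.2}$$
We ignore the exponentially unlikely event that a node is isolated.

### 2.2. Notation

Throughout, $s$ and $T$ are fixed and $n\to\infty$. All estimates are uniform over $\sigma$ and over $\theta$ in a compact set $\Theta_0\subset\Theta$. "With high probability" means with probability $1-o(1)$.

Let $R$ have $n$ rows $R_i$ and boundedly many columns. We write $\langle F(R)\rangle_a$ for the average of $F(R_i)$ over block $a$, and $\langle F(R)\rangle$ for the average over all nodes. A product such as $hR$ is taken row by row. The projection onto $\operatorname{span}(\mathbf 1,\sigma)$ is $\Pi$, and $R^\circ=R-\Pi R$.

Call $R$ *tame* if $\langle|R|^k\rangle=O_P(1)$ for every $k$. Its rows then have size $n^{o(1)}$ with high probability. Write $R\approx R'$ if $\|R-R'\|_F=O_P(1)$. It is standard that $\|W\|$ has bounded moments, and $h$ is tame. Hence:

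- If $R\approx R'$, then $WR\approx WR'$.
- If $R$ is tame, then $\Lambda^\gamma R\approx R$ for each fixed $\gamma$.
- If $R$ is tame and $R\approx R'$, then $R'$ is tame. Moreover, $\langle F(R)\rangle_a-\langle F(R')\rangle_a=O_P(n^{-1/2})$ whenever $\nabla F$ grows polynomially.

### 2.3. Gaussian approximation of rows

A *word* is a vector obtained from $\mathbf 1$ or from a column of $Z$ by multiplying at most three times by $W$ and any number of times by $\operatorname{diag}(\sigma)$.

**Lemma 2.1.** *Let the columns of $V$ be words. The entries of $V$ have bounded moments. There are Gaussian vectors $G_a$, with laws depending only on $\theta$, such that*
$$\mathbb E\big|\langle F(V)\rangle_a-\mathbb EF(G_a)\big|^2\le C_F/n$$
*whenever $F$ and its first three derivatives grow polynomially. The constant depends on $F$ only through these growth bounds. Under the Gaussian law for block $a$:*

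1. *The rows of $Z$, $[h,h']$, $WZ$ and $W^2Z-\nu Z$ are independent and centered, with covariances $I$, $\begin{pmatrix}\nu&a\nu'\\a\nu'&\nu\end{pmatrix}$, $\nu I$ and $\nu^2I$.*
2. *The row of $[h,h']$ is independent of the row of $[Wh',W(\sigma h),W^3Z]$.*

The proof is in Appendix A.1.

## 3. The blind estimation problem

**Problem.** Given $X$ from (1.1), and possibly the density $\rho$, estimate $\theta$.

**Definition 3.1.** The *minimax rate* is $r_n$ if both of the following hold.

- Some estimator satisfies $|\hat\theta-\theta|=O_P(r_n)$, uniformly on compact subsets of $\Theta$.
- For every nonempty open subset of $\Theta$ and every $\delta>0$, there is $c>0$ with the following property. For large $n$, every estimator has $\mathbb P_\theta(|\hat\theta-\theta|>cr_n)\ge1-\delta$ at some $\theta$ in that subset.

## 4. Parameter estimation

### 4.1. Main results

**Theorem 4.1.** *For fixed $s\ge3$ and $T$, the minimax rates are as follows.*

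| | $T=1$ | $T=2$ | $T\ge3$ |
|---|---|---|---|
| $\rho$ unknown | $1$ | $n^{-1/2}$ | $n^{-1}$ |
| $\rho$ known | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1}$ |

*The lower bounds hold even if $\sigma$ is known, and the estimators are not given $\sigma$. For $T\ge3$, two snapshots suffice, and the lower bound holds even if $A$ is observed.*

The lower bounds for $T\le2$ come from a single measure of bounded mass that nearly dominates a whole family of models.

**Theorem 4.2.** *Let $T\in\{1,2\}$ and $s\ge1$. Fix $\theta_0\in\Theta_0$, with associated values $\rho_0,\mu_0,\nu_0$, and let*
$$\mathcal F_1=\{\theta\in\Theta_0:|\nu-\nu_0|\le2n^{-1/2}\},\qquad \mathcal F_2=\{\theta\in\Theta_0:\rho=\rho_0,\ |\mu-\mu_0|\le n^{-1/2}\}.$$
*For every $\delta>0$ there is a constant $C$ such that, for large $n$ and given $\sigma$, some measure $Q_n$ of total mass at most $C$ satisfies*
$$\mathbb P_\theta(X\in\mathcal E)\le Q_n(\mathcal E)+\delta\qquad\text{for all }\theta\in\mathcal F_T\text{ and all Borel sets }\mathcal E.$$

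The upper bounds come from the following procedure.

**Algorithm 1** (for $T=2$ and $s\ge3$, or $T\ge3$ and $s\ge2$).

1. Split the entries of the first snapshot at their largest gap. Use the resulting labels as $\sigma$.
2. Find the shortest $c_1,c_2\in\mathbb R^s$ for which $\chi_k=\sqrt nXc_k$ satisfy $\Pi\chi_1=\mathbf 1$ and $\Pi\chi_2=\sigma$.
3. If $T=2$, take a unit vector $c_3$ with $\Pi Xc_3=0$ and set $b=n^2\langle(Xc_3)^2\rangle$. Otherwise set $b=0$.
4. Compute
$$\hat V_1=4n\langle(\chi_1-\mathbf 1)^2\rangle-4b|c_1|^2,\qquad \hat V_2=n\langle(\chi_2+\sigma\chi_1-2\sigma)^2\rangle-b(|c_1|^2+|c_2|^2).$$
Set $\tilde\mu=(\hat V_1/\hat V_2)^{1/2}$, $\tilde\lambda_1=(1+\tilde\mu^2+\hat V_1)^{-1}$ and $\tilde\lambda_2=\tilde\lambda_1\tilde\mu$.
5. If $T=2$, set $\hat\lambda_k=\tilde\lambda_k$. Otherwise let $\Psi_k(\omega)=|\langle e^{2\pi\mathrm i\omega n\chi_1\chi_k}\rangle_{+}|$ and set
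$$\hat\lambda_k=\tilde\lambda_k+\frac1{8\pi^2\hat V_k\sqrt n}\log\frac{\Psi_k(\tilde\lambda_k+n^{-1/2})}{\Psi_k(\tilde\lambda_k-n^{-1/2})},\qquad k=1,2.$$
6. Return $\hat p=\hat\lambda_1+\hat\lambda_2$ and $\hat q=\hat\lambda_1-\hat\lambda_2$. If a step is undefined, return any point of $\Theta$.

**Theorem 4.3.** *Algorithm 1 has error $O_P(n^{-1/2})$ if $T=2$ and $s\ge3$. It has error $O_P(n^{-1})$ if $T\ge3$ and $s\ge2$.*

### 4.2. Algorithm and proof ideas

An entry of $\sqrt nX$ has structure on three scales.

- Its block mean is of order $1$. This mean carries an unknown Gaussian amplitude, so finitely many snapshots cannot turn it into a consistent estimate.
- The node's numbers of neighbors in the two blocks move the entry by order $n^{-1/2}$. The variances of these movements reveal $\nu$ and $\nu/\mu^2$, and hence $\theta$.
- Those numbers are integers, and one extra neighbor moves the entry by order $n^{-1}$.

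The remainder of the initial noise has size $n^{-(T-1)/2}$. The second scale therefore becomes visible at $T=2$ and the third at $T=3$.

For $T\ge3$, the entries of $n\chi_1^2$ and $n\chi_1\chi_2$ are noisy multiples of $1/\rho$ and $1/(\rho\mu)$. The noise is comparable to the spacing, so rounding fails, but a periodogram still has a peak. With $n$ points spread over about $\sqrt n$ periods, the peak can be located to accuracy $n^{-1}$.

The lower bound must exclude every such arithmetic effect at earlier times, and a weak limit theorem cannot do that. We instead bound the joint density of the degrees and the entire trajectory by a constant multiple of an explicit expression. We then integrate out what is unobserved.

## 5. Theoretical analysis

### 5.1. Proof of Theorem 4.2: a dominating measure

#### 5.1.1. Revealing the trajectory

We use the following case of [14, Theorem 1.5]. Let $B$ be a symmetric $n\times n$ matrix with i.i.d. Bernoulli($p$) entries on and above the diagonal, where $p$ is bounded away from $0$ and $1$. Let $F$ be deterministic and symmetric, with entries of size at most $n^\gamma$. Then $\|(B+F)^{-1}\|\le n^{C_\gamma}$ with high probability.

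Apply this to the diagonal block $A_{++}$. Then, conditionally on $A_{++}$ and $A_{+-}$, apply it to the Schur complement $A_{--}-A_{-+}A_{++}^{-1}A_{+-}$. Block inversion gives $\|L^{-1}\|\le n^{K_0}$ with high probability, for a constant $K_0$.

Put $\eta=n^{-2K_0-1}$ and $\hat A=A/(\rho\sqrt n)=\sqrt n\mathcal L+W$. With independent standard Gaussian matrices $N_1,N_2$, define
$$u=\Lambda^{1/2}Z,\quad y_0=\hat A\mathbf 1,\quad y_1=\hat Au+\eta N_1,\quad w=\Lambda^{T/2}y_1,\quad y_2=\hat Aw+\eta N_2 .$$
Set $\tilde X=w/\sqrt n$ if $T=1$, and $\tilde X=\Lambda^{1/2}y_2/n$ if $T=2$.

Given $A$, the columns of $\tilde X$ are independent Gaussians with covariance $L^{2T}+O(\eta^2)$. With high probability this is a relative perturbation of $L^{2T}$ of size $O(n^{-2})$. So $X$ and $\tilde X$ are at total variation distance $o(1)$, and it suffices to treat $\tilde X$.

Collect the queries and the answers in
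$$U=[\mathbf 1,u,w],\qquad Y=[y_0,y_1,y_2].$$
Number the column blocks $0,1,2$. *For $T=1$, delete block 2 here and below.* There are $m=1+sT$ columns. Put $m_*=m(m-1)/2$.

We take densities with respect to Lebesgue measure, except that each entry of $y_0$ lies in $(\rho\sqrt n)^{-1}\mathbb Z$, where each point gets mass $(\rho\sqrt n)^{-1}$. For a deterministic matrix $U$, let $f_U$ be the density of $\hat AU+\eta[0,N_1,N_2]$. Our $U$ is a function of $(Z,Y)$. Conditioning on $A$ and then averaging therefore shows that $(Z,Y)$ has density
$$f_U(Y)\prod_i\varphi_I(Z_i),\tag{5.1}$$
where $\varphi_\Gamma$ is the $N(0,\Gamma)$ density.

#### 5.1.2. Typical trajectories

Define
$$M=\sqrt n\mathcal Lu,\qquad g=y_1-M,\qquad e=y_2-\sqrt n\mathcal Lw-\nu u,\qquad \varepsilon=[h,g,e].$$
These are functions of $(Z,Y)$, because $h=y_0-\sqrt n\mathbf 1$. The matrix $M$ has a constant row $M_b$ on block $b$. Given $A$, it is Gaussian with bounded variance, so $M_b=O_P(1)$. The rules of Section 2.2 give
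$$u\approx Z,\qquad g\approx WZ,\qquad w\approx M+WZ,\qquad e\approx WM+W^2Z-\nu Z.\tag{5.2}$$

Treating $M$ as a constant, let
$$\Gamma_a=\frac12\sum_b\nu_{ab}\begin{pmatrix}1&0&M_b^\top\\0&I&0\\M_b&0&M_bM_b^\top+\nu I\end{pmatrix}.$$
For bounded $M$, its eigenvalues are bounded above and below. The columns of $WM$ are combinations of $h$ and $h'$. So by Lemma 2.1, the Gaussian law associated with the rows $(u_i,\varepsilon_i)$ in block $a$ is
$$N(0,I)\otimes N(0,\Gamma_a).\tag{5.3}$$

**Definition 5.1.** Let $\mathcal Q=\{-1,0,1\}\times[-1,1]^{m-1}$. A matrix $U$ with first column $\mathbf 1$ is *$K$-rich* if the nodes can be partitioned into groups of size $n^{o(1)}$ with the following property. For every group $J$ and every $x\in\mathcal Q$, there are integers $a_j$ with
$$\sum_{j\in J}|a_j|\le n^{o(1)},\qquad \Big|\sum_{j\in J}a_jU_j-x\Big|\le n^{-K-3}.$$

**Lemma 5.2.** *For every fixed $K$, the query matrix $U$ is $K$-rich with high probability.*

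The proof is in Appendix A.2. Take $K=2K_0+1$, and call $(Z,Y)$ *typical* if:

1. $|M_b|\le C$, and all rows of $[u,\varepsilon]$ have size $n^{o(1)}$;
2. every monomial of degree at most $20$ in $(u_i,\varepsilon_i)$ has block averages within $Cn^{-1/2}$ of its mean under (5.3);
3. $U$ is $K$-rich;
4. $\|U^\top Y-Y^\top U\|_F\le C\eta\sqrt n$.

Since $U^\top\hat AU$ is symmetric, only the noise contributes to the matrix in condition 4, and its contribution is $O_P(\eta\sqrt n)$. Thus, for large $C$ and $n$, the trajectory is typical with probability at least $1-\delta/2$.

The rest of the argument is deterministic. On the typical set, $\|w-M-g\|_F=O(1)$. Hence replacing $w$ by $M+g$ changes the polynomial averages used below by $O(n^{-1/2})$.

#### 5.1.3. Bounding the density

The main technical step is the following estimate for fixed queries. It is proved in Appendix A.3.

**Proposition 5.3.** *Let $U\in\mathbb R^{n\times m}$ be $K$-rich, with $\max_i|U_i|\le n^{o(1)}$, $U^\top U\succeq cnI$ and $\sum_i|U_i|^4\le Cn$. Let $B$ be symmetric, with independent Bernoulli entries of variances $v_{ij}\ge c$ on and above the diagonal. Let $N$ be an independent standard Gaussian matrix, and let $n^{-K}\le\eta'\le1$. With respect to counting measure in the first column and Lebesgue measure in the others, the density of $BU+\eta'[0,N]$ is everywhere at most*
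$$C'(\sqrt n/\eta')^{m_*}\prod_i\det(2\pi K_i)^{-1/2},\qquad K_i=\sum_{j\ne i}v_{ij}U_jU_j^\top .$$

**Lemma 5.4.** *On the typical set, $f_U(Y)\le C\eta^{-m_*}\prod_i\varphi_{\Gamma_{\sigma_i}}(\varepsilon_i)$.*

*Proof.* Let $\Phi_i=\Gamma_{\sigma_i}^{-1}\varepsilon_i=(\Phi_i^0,\Phi_i^1,\Phi_i^2)$. Then $\Phi_i^1=g_i/\nu$, while $\Phi_i^0$ and $\Phi_i^2$ are linear in $(h_i,e_i)$. Put
$$\tau_{ij}=\Phi_i\cdot U_j+\Phi_j\cdot U_i\quad(i\neq j),\qquad \tau_{ii}=\Phi_i\cdot U_i.$$

Hold $U$ and $\Phi$ fixed, and tilt the density $f_U$ by the factor $\exp(\operatorname{tr}\Phi^\top Y)$. The edges remain independent, their means move by $o(1)$, and the noise is shifted. Apply Proposition 5.3 to the tilted law with $\eta'=\rho\sqrt n\,\eta$, and rescale. This gives
$$\log\big(\eta^{m_*}f_U(Y)\big)\le-\operatorname{tr}\Phi^\top(Y-\sqrt n\mathcal LU)+\sum_{i\le j}\log\mathbb Ee^{\tau_{ij}W_{ij}}-\frac12\sum_i\log\det(2\pi K_i)+O(1),\tag{5.4}$$
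where $K_i$ is now formed from the tilted variances of $W_{ij}$. We evaluate the three terms in turn.

Let $\mathsf q=\sum_i\varepsilon_i^\top\Gamma_{\sigma_i}^{-1}\varepsilon_i$ and $\mathsf r=\nu\sum_i\Phi_i^2\cdot u_i$. Since $Y-\sqrt n\mathcal LU=\varepsilon+[0,0,\nu u]$, the first term equals $-\mathsf q-\mathsf r$.

For the second term, Taylor expansion gives
$$\log\mathbb Ee^{\tau W_{ij}}=\frac{\nu_{\sigma_i\sigma_j}\tau^2}{2n}+\frac{\kappa_{ij}\tau^3}{6n^{3/2}}+O(\tau^4/n^2),$$
where $\kappa_{ij}$ is bounded and depends only on the two blocks. The quartic terms and the diagonal terms sum to $O(1)$.

The law (5.3) is invariant under $(u,h,g,e)\mapsto(-u,-h,g,-e)$. With $w$ replaced by $M+g$, applying this map to both rows reverses the sign of $\tau_{ij}$ and fixes $U_j^\top\Gamma_a^{-1}U_j$. An average of a polynomial over pairs of rows is a sum of products of single averages. Typicality therefore gives:

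(∗) *Over any pair of blocks, the averages of $\tau_{ij}^3$ and of $\tau_{ij}U_j^\top\Gamma_{\sigma_i}^{-1}U_j$ are $O(n^{-1/2})$.*

In particular, the cubic terms sum to $O(1)$. Up to $O(1)$, the quadratic terms sum to
$$\frac12\sum_i\Phi_i^\top(\Gamma_{\sigma_i}+\Delta_{\sigma_i})\Phi_i+\frac n8\sum_{a,b}\nu_{ab}\operatorname{tr}(C_aC_b),$$
where
$$\Delta_a=\frac1n\sum_j\nu_{a\sigma_j}U_jU_j^\top-\Gamma_a=O(n^{-1/2}),\qquad C_a=\langle\Phi_iU_i^\top\rangle_a .$$
Put $\mathsf t=\frac n4\sum_a\operatorname{tr}(\Gamma_a^{-1}\Delta_a)$. Since $\langle\Phi_i\Phi_i^\top\rangle_a=\Gamma_a^{-1}+O(n^{-1/2})$, the first sum is $\mathsf q/2+\mathsf t+O(1)$.

Next, $C_a=C_0+O(n^{-1/2})$, where $C_0$ is the identity in block $(1,2)$ and zero elsewhere. As $C_0^2=0$,
$$\operatorname{tr}(C_aC_b)=\langle\Phi^2\cdot u\rangle_a+\langle\Phi^2\cdot u\rangle_b+O(1/n).$$
Using $\sum_b\nu_{ab}=2\nu$, the second sum is $\mathsf r+O(1)$. The second term of (5.4) is thus $\mathsf q/2+\mathsf t+\mathsf r+O(1)$.

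Finally, the tilted variance of $W_{ij}$ is $\nu_{\sigma_i\sigma_j}/n+\kappa_{ij}\tau_{ij}/n^{3/2}+O(\tau_{ij}^2/n^2)$. Expand $\log\det K_i$ around $\Gamma_{\sigma_i}$. The remainders sum to $O(1)$ by the moment bounds, and the terms linear in $\tau$ sum to $O(1)$ by (∗). So the third term is $-\frac12\sum_i\log\det(2\pi\Gamma_{\sigma_i})-\mathsf t+O(1)$.

When the three terms are added, $\mathsf r$ and $\mathsf t$ cancel, and the lemma follows. ∎

#### 5.1.4. Integrating out the hidden states

We first remove $\theta$ from the Gaussian factors. For $T=1$, let $\Gamma'_a=\nu_0I$. For $T=2$, let $\Gamma_a'$ be $\Gamma_a$ evaluated at $\theta_0$, with $M$ replaced by $\mathcal L_0^+y_2/\sqrt n$. Here $\mathcal L_0^+$ is the pseudoinverse of $\mathcal L$ at $\theta_0$. For $\theta\in\mathcal F_T$ and typical trajectories, $\Gamma_a'=\Gamma_a+O(n^{-1/2})$.

Change variables from $(Z,Y)$ to $(h,u,w,y_2)$. The Jacobian is a fixed power of $\prod_i(1+h_i/\sqrt n)$, which is bounded above and below. We claim that, on the typical set, the new density is at most
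$$C\eta^{-m_*}\prod_i\varphi_I(u_i^\circ)\,\varphi_{\Gamma'_{\sigma_i}}\big(h_i,\ w_i^\circ,\ y_{2,i}^\circ-\nu_0u_i^\circ\big).\tag{5.5}$$
This follows from (5.1) and Lemma 5.4, because each of the following replacements changes the logarithm by $O(1)$.

- *Replacing $Z$ by $u^\circ$.* We have $\|Z\|_F^2=\|u\|_F^2+\sqrt n\langle h|u|^2\rangle=\|u^\circ\|_F^2+O(1)$.
- *Replacing $g$ by $w^\circ$ and $e$ by $y_2^\circ-\nu_0u^\circ$.* Up to block constants of size $O(n^{-1/2})$ and second-order terms, the changes are $-\frac T{2\sqrt n}h(M+g)$ and $(\nu-\nu_0)u$. Under (5.3), $\Phi$ is centered, and $\Phi^1\cdot h(M+g)$ and $\Phi^2\cdot u$ have mean zero. The total first-order effect is therefore $O(1)$, as is the second-order effect.
- *Replacing $\Gamma_a$ by $\Gamma'_a$.* The empirical second moments are $\Gamma_a+O(n^{-1/2})$. So the first-order changes of the determinant and of the quadratic form cancel up to $O(1)$.

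Typicality also gives $Y^{\circ\top}Y^\circ\succeq cnI$ and
$$\|\Pi u\|_F+\|\Pi w-\sqrt n\mathcal Lu\|_F+\|\Pi y_2-\sqrt n\mathcal Lw\|_F\le C.\tag{5.6}$$
We integrate (5.5) subject to these conditions and to condition 4, which confines $m_*$ scalars to intervals of length $O(\eta\sqrt n)$.

Integrate first over $u^\circ$, with everything else fixed. The weight (5.5) is proportional to a Gaussian density in $u^\circ$ with covariance at least $cI$ on its subspace. Hence $u^{\circ\top}Y^\circ$ has covariance at least $cnI$. The constraints involving $u$ concern the entries of $u^\top y_0$ and $u^\top y_2$, and the above-diagonal entries of $u^\top y_1-y_1^\top u$. Each of them therefore contributes a factor $O(\eta)$. Next, by (5.6), $\Pi u$ lies in a ball of radius $O(n^{-1/2})$ in dimension $2s$. Integrating over it contributes $O(n^{-s})$.

If $T=2$, repeat this for $w^\circ$ and $\Pi w$. The remaining constraints concern $w^\top y_0$ and $w^\top y_2-y_2^\top w$, and they do not involve $u$. Each contributes $O(\eta)$, and $\Pi w$ contributes $O(n^{-s})$.

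The factor $\eta^{-m_*}$ has now cancelled. Write $y=w$ if $T=1$ and $y=y_2$ if $T=2$. The typical part of the law of $(h,y)$ has density at most
$$Cn^{-sT}\,\mathbb 1\{\|\Pi y\|_F\le Cn^{T/2}\}$$
times the unconstrained integral of the product in (5.5) over $u^\circ$, and also over $w^\circ$ if $T=2$.

This bound has total mass $O(1)$. Indeed, the ball for $\Pi y$ has volume $O(n^{sT})$. Integrating over all the centered variables leaves at most $C\prod_i\varphi_{\nu_0}(h_i)$. By Poisson summation, the lattice sum of this product is at most $C(1+e^{-cn})^n$.

For $T=2$, neither the bound nor the map $(h,y_2)\mapsto\tilde X$ depends on $\theta\in\mathcal F_2$. For $T=1$, the factor in $h$ separates and can be summed out. This leaves a bound on the law of $w=\sqrt n\tilde X$ that does not depend on $\theta\in\mathcal F_1$. In both cases we take $Q_n$ to be the image measure. ∎

### 5.2. Proof of Theorem 4.3: accuracy of the estimator

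#### 5.2.1. The variance estimates

Let $S_t=\sqrt n\Lambda^{1/2}L^tZ$, $M_t=\mathcal LS_{t-1}$ and $E_t=\sqrt n(S_t-M_t)$. Each $M_t$ is constant on blocks, and error terms for such matrices are meant entrywise. By (2.1),
$$E_t=\Lambda(WS_{t-1}-hM_t).$$

Given $A$, the $2\times s$ matrix of block values of $M_1$ is Gaussian, with a nondegenerate limit. Its singular values are thus bounded above and below in probability.

We have $S_1\approx M_1+WZ$, so $M_2=\mathcal LM_1+O_P(n^{-1/2})$. By induction, for $t\ge2$,
$$E_t\approx WM_{t-1}-hM_t+\mathbb 1_{\{t=2\}}W^2Z .\tag{5.7}$$
Hence $E_t$ is tame, with block averages $O_P(n^{-1/2})$. It follows that
$$M_{t+1}=\mathcal LM_t+O_P(1/n)\qquad(t\ge2).\tag{5.8}$$
Since $\sqrt nX=\Lambda^{-1/2}S_T$,
$$\sqrt n(\sqrt nX-M_T)\approx E_T+\tfrac12hM_T.\tag{5.9}$$

The rows of $\sqrt nX$ are therefore within $n^{-1/2+o(1)}$ of those of $M_T$. So Step 1 recovers $\sigma$ with high probability, up to a sign that does not matter. The block averages of $\sqrt nX$ are $M_T+O_P(1/n)$. Consequently $c_k=O_P(1)$, and
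$$M_Tc_1=\mathbf 1+O_P(1/n),\qquad M_Tc_2=\sigma+O_P(1/n),\qquad M_Tc_3=O_P(1/n).\tag{5.10}$$

Let $R=\mathbb 1_{\{T=2\}}W^2Z$. Then (5.7)–(5.10) give
$$\sqrt n(\chi_1-\mathbf 1)\approx\frac h2+Rc_1,\qquad \sqrt n(\chi_2+\sigma\chi_1-2\sigma)\approx\frac{h'}\mu+Rc_2+\sigma Rc_1,\qquad nXc_3\approx Rc_3 .$$
For $T=2$, Lemma 2.1 shows that $b=2\nu^2+O_P(n^{-1/2})$, and that Step 4 removes the contribution of $R$. In all cases,
$$\hat V_k=V_k+O_P(n^{-1/2}),\qquad V_1=\nu,\quad V_2=\nu/\mu^2.$$
By (2.2), $\tilde\lambda_k=\lambda_k+O_P(n^{-1/2})$, where $\lambda_1=\rho$ and $\lambda_2=\rho\mu$. As $p=\lambda_1+\lambda_2$ and $q=\lambda_1-\lambda_2$, this settles the case $T=2$.

#### 5.2.2. The lattice correction

Let $T\ge3$, and put $x_1=\mathbf 1$ and $x_2=\sigma$. Now (5.8) applies with $t=T-1$; this is where the third step is needed. Together with (5.10), it gives $M_{T-1}c_k=\rho x_k/\lambda_k+O_P(1/n)$. The exact identity
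$$n\Lambda^{-1/2}\chi_k=\rho^{-1}AM_{T-1}c_k+(\sqrt n\mathcal L+W)E_{T-1}c_k$$
then becomes
$$n\Lambda^{-1/2}\chi_k=Ax_k/\lambda_k+f_k,\qquad f_k\approx WE_{T-1}c_k+\text{a block constant of size }O_P(1).$$

By (5.7) and (5.10), up to $\approx$, each $E_{T-1}c_k$ is a combination of $h'$, $\sigma h$ and the columns of $W^2Z$, with coefficients $O_P(1)$. In particular, $f_k$ is tame.

Since $A\mathbf 1/\rho=n\Lambda^{-1}\mathbf 1$, we have $\chi_1=\Lambda^{-1/2}(\mathbf 1+\Lambda f_1/n)$. Multiplying entrywise gives
$$n\chi_1\chi_k=Ax_k/\lambda_k+f_k+f_1\Lambda^{1/2}\chi_k\approx Ax_k/\lambda_k+f_k+x_kf_1 .$$

The vector $Ax_k$ has integer entries. Take $\omega=\lambda_k+t/\sqrt n$ with $t$ bounded. On block $+1$, modulo integers and a common additive constant,
$$\omega n\chi_1\chi_k\approx\frac{t\rho}{\lambda_k}Wx_k+\lambda_kWE_{T-1}(c_1+c_k).\tag{5.11}$$

Apply Lemma 2.1 to $F(v)=e^{\mathrm i\beta\cdot v}$ and to its derivatives in $\beta$. By Sobolev embedding, the empirical characteristic function of a list of words is within $O_P(n^{-1/2})$ of its Gaussian counterpart, uniformly on bounded sets of $\beta$. We may therefore use it at the random coefficients in (5.11).

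By part 2 of that lemma, the two terms of (5.11) are independent under the Gaussian law. Hence, uniformly for bounded $t$,
$$\Psi_k(\lambda_k+t/\sqrt n)=\gamma_ke^{-2\pi^2V_kt^2}+O_P(n^{-1/2}).$$
Here $\gamma_k$ does not depend on $t$. It is the modulus of a Gaussian characteristic function at a point of size $O_P(1)$, so $1/\gamma_k=O_P(1)$.

Take $t_k=\sqrt n(\tilde\lambda_k-\lambda_k)=O_P(1)$. The logarithm in Step 5 equals $-8\pi^2V_kt_k+O_P(n^{-1/2})$. Therefore $\hat\lambda_k=\lambda_k+O_P(1/n)$. ∎

### 5.3. Proof of Theorem 4.1

*Upper bounds.* Theorem 4.3 covers $T\ge2$, and rate $1$ is trivial. For $T=1$ and known $\rho$, we have $\sqrt nX\approx M_1+WZ$. Thus
$$X^\top X=M_1^\top M_1/n+\nu I+O_P(n^{-1/2}).$$
The first term has rank at most $2<s$, so the smallest eigenvalue of $X^\top X$ is $\nu+O_P(n^{-1/2})$. Now solve (2.2) for $\mu$.

*Lower bounds.* The family $\mathcal F_1$ contains an arc of fixed length of the curve $\rho=(1+\mu^2+\nu_0)^{-1}$. It also contains $\mathcal F_2$, a segment of length of order $n^{-1/2}$ on which $\rho$ is constant.

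For $T\ge3$, use the segment $\rho=\rho_0$, $|\mu-\mu_0|\le1/n$. On it, the likelihood ratio of $A$ with respect to $\theta_0$ has second moment at most $(1+Cn^{-2})^{n^2}=O(1)$. So the conclusion of Theorem 4.2 holds for the pair $(A,X)$, with $Q_n=C\,\mathbb P_{\theta_0}$.

In each case, choose $\ell$ points $\theta_j$ of the family inside the given open set, at mutual distances greater than $2cr_n$, where $c=c(\ell)>0$. The events $|\hat\theta-\theta_j|\le cr_n$ are disjoint, so
$$\sum_{j=1}^\ell\mathbb P_{\theta_j}(|\hat\theta-\theta_j|\le cr_n)\le C+\ell\delta .$$
For $\ell\ge C/\delta$, some term is at most $2\delta$. Since $\delta$ is arbitrary, this proves the lower bounds. ∎

## 6. Discussion

With a bounded number of snapshots, the need for side information identified in [1] is real at $T=1$ and disappears at $T=2$. From $T=3$ on, hiding the edges costs only a constant factor. The eigenvalue estimator of [1] does not benefit from this. By (5.9), the two leading eigenvalues of the sample covariance converge in law to those of a $2\times2$ Wishart matrix, so that estimator is inconsistent for fixed $s$.

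Our results concern dense networks with two equal blocks, Gaussian initial states, and fixed $s$ and $T$. They are asymptotic, and we report no simulations. The constants in Step 5 can be very large, especially for small $\mu$. We do not determine the rates for sparse networks, for general affinity matrices, for growing $s$, or for a single snapshot at $T\ge3$.

## Appendix A. Omitted proofs

### A.1. Proof of Lemma 2.1

We induct on the number of factors $W$, and may assume that the list contains all shorter words. The case of no factors is immediate.

*Moments and mean.* Fix a node $i$. Let $r$ be column $i$ of $W$ with its $i$th entry set to zero. Let $\check W$ be $W$ with row and column $i$ set to zero. Up to signs, a word is $y=Wy^{(1)}$, where $y^{(k)}=\Sigma_kWy^{(k+1)}$ as long as factors $W$ remain, and each $\Sigma_k$ is $I$ or $\operatorname{diag}(\sigma)$. Let $\check y$ be $y^{(1)}$ computed with $\check W$. Splitting walks at their first return to $i$ gives
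$$y_i=r^\top\check y+(r^\top\Sigma_1r)\,y^{(2)}_i+(r^\top\Sigma_1\check W\Sigma_2r)\,y_i^{(3)}+W_{ii}y_i^{(1)},$$
where terms that do not exist are omitted.

By the Hanson–Wright inequality, up to errors $O(n^{-1/2})$ in every $L^k$, the first quadratic form is $\nu$ or $\nu'\sigma_i$, and the second is zero. The same splitting shows that $\|\check y-y^{(1)}\|$ has bounded moments. As $\check y$ is independent of $r$, the entry $y_i$ has bounded moments too.

Thus, up to $O(n^{-1/2})$, the row $V_i$ is a fixed affine function of $Z_i$ and of the sums $r^\top\check y$. Condition on $\check W$ and on the other rows of $Z$. The sums are then independent of $Z_i$, and two of them have covariance
$$\frac1n\sum_{j\ne i}\nu_{\sigma_i\sigma_j}\check y_j\check y'_j.$$
By induction, this is a constant up to $O(n^{-1/2})$ in $L^2$. Lindeberg replacement of the entries of $r$, which have size $O(n^{-1/2})$, followed by Gaussian interpolation, gives $\mathbb EF(V_i)=\mathbb EF(G_{\sigma_i})+O(n^{-1/2})$.

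The covariance formula yields part 1. It also yields part 2, because $h'$, $\sigma h$, $W^2Z$ and $Z$ have limiting block averages zero.

*Variance.* Let $\Xi=\sum_{\sigma_i=a}F(V_i)$, and put $R_j=1+|V_j|$. Resampling $W_{jk}$ adds to $W$ a matrix $\Delta$ of norm $O(n^{-1/2})$ supported on $\{j,k\}^2$. In the Taylor expansion of $\Xi$, the terms linear in $\Delta$ total at most
$$Cn^{-1/2}(\ell_jR_k+\ell_kR_j).$$
Here $\ell$ is a sum of absolute values of vectors obtained from the columns of $\nabla F(V)$ by multiplying by $W$ and $\operatorname{diag}(\sigma)$. So $\|\ell\|=O(\sqrt n)$ in every $L^k$.

The remaining terms contain $\Delta$ at least twice, and are $O(\sqrt n\cdot n^{-1})$ in $L^2$. The expected squared changes therefore sum to $O(n)$. Also $\mathbb E\|\nabla_Z\Xi\|_F^2=O(n)$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}\Xi=O(n)$, as required. ∎

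### A.2. Proof of Lemma 5.2

Take groups of size between $\log^4n$ and $2\log^4n$, and write $U_j=(1,V_j)$. By Hoeffding's inequality, with high probability,
$$\hat A^2=n\mathcal L^2+\nu I+O(n^{-1/2}\log n)\quad\text{entrywise}.$$
The entries of $\hat A$ are $O(n^{-1/2})$. So, for each group $J$, the rows of $I$ and of $\hat A$ indexed by $J$ together have Gram matrix at least $cI$.

Given $A$ and $N_1$, the family $(V_j)_{j\in J}$ is therefore Gaussian with covariance at least $cI$. We may write $V_j=V_j'+c'G_j$, where the $G_j$ are independent standard Gaussians, independent of $V'$. Condition on $V'$. Except with probability $n^{-10}$, all these vectors have size $O(\log n)$.

Pair up the nodes of $J$ and form the differences of the $V_j$ within pairs. These differences are independent. Each $(m-1)$-tuple of them has determinant at least $c$ in absolute value with probability at least $c$. Except with probability $n^{-10}$, the first half of the differences contains such a tuple. Let $\mathfrak L$ be the lattice it generates.

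Multiply each difference in the second half by $\lceil\log^3n\rceil$. In lattice coordinates, the result has covariance at least $c\log^4n\cdot I$. By Poisson summation, it is within total variation $n^{-20}$ of the uniform law on $\mathbb R^{m-1}/\mathfrak L$.

The nonempty subset sums of independent uniform elements of a torus are uniform and pairwise independent. By Chebyshev's inequality, they all miss a given ball of radius $n^{-K-4}$ with probability at most $n^{O(1)}2^{-c\log^4n}$. A union bound over a net shows that they are $n^{-K-3}$-dense, except with probability $n^{-10}$.

Given $x=(x_1,x')\in\mathcal Q$, fix $j_0\in J$ and approximate $x'-x_1V_{j_0}$ modulo $\mathfrak L$ by such a sum. By Cramer's rule, the required lattice correction has polylogarithmic coefficients. Adding $x_1U_{j_0}$ gives the desired integer combination. A union bound over the groups completes the proof. ∎

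### A.3. Proof of Proposition 5.3

For $\xi\in\mathbb R^{n\times m}$, let $\xi^c$ denote $\xi$ without its first column, and put
$$t_{ij}=\xi_i\cdot U_j+\xi_j\cdot U_i,\qquad H(\xi)=\sum_{i<j}v_{ij}(1-\cos t_{ij}).$$
A Bernoulli variable of variance $v$ has a characteristic function of modulus at most $e^{-v(1-\cos t)}$. By Fourier inversion, the density is at most
$$(2\pi)^{-nm}\int_{([-\pi,\pi]\times\mathbb R^{m-1})^n}e^{-H(\xi)-\eta'^2\|\xi^c\|_F^2/2}\,d\xi .\tag{A.1}$$
The claimed bound is at least $e^{-Cn\log n}$. We may therefore discard the region where $\|\xi^c\|_F>n^{K+1}$, and then the region where $H>n\log^2n$.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$. The function $H$ is invariant under translation by $\pi\mathbf 1\mathbf e_1^\top$ and by the $m_*$-dimensional space
$$\mathcal K=\{UP:P^\top=-P\}.$$
We first show that these symmetries account for all the remaining frequencies.

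Write $|t|_*$ for the distance from a scalar $t$ to $2\pi\mathbb Z$, and $|\zeta|_*$ for the distance from $\zeta\in\mathbb R^m$ to $2\pi\mathbb Z\mathbf e_1$. For every group $J$ and every $\zeta$ with $|\zeta|\le n^{K+2}$,
$$\min(1,|\zeta|_*)\le n^{o(1)}\Big(\max_{j\in J}|\zeta\cdot U_j|_*+1/n\Big).\tag{A.2}$$
Indeed, by richness, the right side bounds $|\zeta\cdot x|_*$ for all $x\in\mathcal Q$. Now take $x=\mathbf e_1$, and $x=t\mathbf e_k$ for $k\ge2$ and all $t\in[0,1]$.

**Lemma A.1.** *For every remaining $\xi$, there are an antisymmetric matrix $P$ of norm at most $n^{K+1+o(1)}$ and $\iota\in\{0,\pi\}$ such that $\xi'=\xi-UP-\iota\mathbf 1\mathbf e_1^\top$ satisfies*
$$\sum_i\min(1,|\xi_i'|_*)^2\le n^{o(1)}.$$

*Proof.* Write $\simeq$ for equality up to $n^{-1/2+o(1)}$, and $\equiv$ for the same relation measured by $|\cdot|_*$. We have $\sum_{i<j}|t_{ij}|_*^2\le n^{1+o(1)}$, and there are $n^{1-o(1)}$ groups. By averaging, there are three distinct groups $I,J,J'$ such that $t_{ij}\equiv0$ between any two of them, and
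$$\sum_{j\in J}\sum_{l\notin J}|t_{lj}|_*^2\le n^{o(1)}.\tag{A.3}$$

Fix $k\ge2$. For $t\in[0,1]$, represent $t\mathbf e_k$ by integers $a_j$ on $J$, and put $G(t)=\sum_ja_j\xi_j$, with $G(0)=0$. Then
$$t\xi_{ik}+U_i\cdot G(t)\equiv0\qquad(i\in I).\tag{A.4}$$
Move $t$ from $0$ to $1$ in steps of size at most $n^{-K-2}$. By (A.2) for $I$, consecutive values satisfy $G(t)\equiv G(t')$. After adding a multiple of $2\pi\mathbf e_1$ to $G(t')$, which preserves (A.4), they satisfy $G(t)\simeq G(t')$. The multiple of $2\pi$ nearest to the left side of (A.4) then never changes, so it stays zero. Hence $\xi_{ik}\simeq-U_i\cdot G(1)$.

Write $U_i=(1,V_i)$. Applying this argument for all $k\geq 2$, and again with $I$ and $J$ exchanged, gives
$$\xi_i^c\simeq\alpha+R^\top V_i\quad(i\in I),\qquad \xi_j^c\simeq\alpha'+R'V_j\quad(j\in J),$$
with coefficients of size at most $n^{K+1+o(1)}$. Therefore
$$(\xi_{i1}+\alpha'\cdot V_i)+(\xi_{j1}+\alpha\cdot V_j)+V_i^\top(R+R')V_j\equiv0 .$$

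Take integer combinations over $i$ and over $j$ that represent points of $\mathcal Q$ with first coordinate zero. The two bracketed terms cancel. We get $x^\top(R+R')y\equiv0$ for all $x,y\in[-1,1]^{m-1}$, so $R'\simeq-R$. The bracketed terms must then be $\equiv\beta$ and $\equiv-\beta$, for some $\beta\in[-\pi,\pi]$. With
$$P_0=\begin{pmatrix}\beta&\alpha^\top\\-\alpha'&R\end{pmatrix},$$
we have shown that $\xi_i\equiv P_0^\top U_i$ on $I$ and $\xi_j\equiv-P_0U_j$ on $J$.

For any node $l$, it follows that
$$t_{lj}\equiv(\xi_l-P_0^\top U_l)\cdot U_j\quad(j\in J),\qquad t_{li}\equiv(\xi_l+P_0U_l)\cdot U_i\quad(i\in I).\tag{A.5}$$
For $l\in J'$, (A.2) now gives $(P_0+P_0^\top)U_l\equiv0$. Richness of $J'$ extends this to $(P_0+P_0^\top)x\equiv0$ for all $x\in\mathcal Q$. Hence $P_0+P_0^\top\simeq2\pi z\,\mathbf e_1\mathbf e_1^\top$ for an integer $z$.

Let $P$ be the antisymmetric part of $P_0$, and let $\iota=\pi z$ modulo $2\pi$. The lemma follows from (A.2), (A.3) and the first relation in (A.5). ∎

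*Splitting the integral.* Let $S=\{i:|\xi'_i|_*>n^{-0.3}\}$, so that $|S|\le n^{0.6+o(1)}$. Reduce the first column of $\xi'$ to $[-\pi,\pi]$. Let $\tilde\xi$ and $\mathcal K_S$ be $\xi'$ and $\mathcal K$ with the rows in $S$ set to zero.

The rows of $U$ outside $S$ still have Gram matrix at least $cnI/2$. So changing $P$ by $n^{-1/2+o(1)}$ makes $\tilde\xi$ orthogonal to $\mathcal K_S$, or equivalently to $\mathcal K$. After this change,
$$\|\tilde\xi\|_F\le n^{o(1)},\qquad \max_i|\tilde\xi_i|\le r_0:=2n^{-0.3},\qquad \tfrac12n^{-0.3}\le|\xi'_i|_*\le n^{K+2}\quad(i\in S).$$
For fixed $S$ and $\iota$, we integrate separately over $\tilde\xi$, over $\mathcal K_S$, and over $(\xi_i')_{i\in S}$. This parametrization is an orthogonal decomposition followed by a shear, so its Jacobian is $1$.

At least $n^{1-o(1)}$ groups avoid $S$. By (A.2), for each $i\in S$,
$$\sum_{j\notin S}|t_{ij}|_*^2\ge\frac12\sum_{j\notin S}|\xi_i'\cdot U_j|_*^2-|U_i|^2\|\tilde\xi\|_F^2\ge n^{0.4-o(1)}.$$
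Pairs meeting $S$ contribute at most $|S|n^{o(1)}$ to $H(\tilde\xi)$. Hence $H(\xi)\ge H(\tilde\xi)+|S|n^{0.3}$, and the rows in $S$ contribute a factor of at most $(n^Ce^{-n^{0.3}})^{|S|}$.

Deleting the first column of an antisymmetric matrix keeps at least half of its squared norm. The Gaussian factor in (A.1) therefore has integral $O(\eta'^{-m_*})$ over any translate of $\mathcal K_S$.

*The Gaussian part.* Let $\mathsf Q$ be the quadratic form $\sum_{i<j}v_{ij}t_{ij}^2$. It vanishes on $\mathcal K$. If $\xi\perp\mathcal K$, then $U^\top\xi$ is symmetric, so
$$\|\xi U^\top+U\xi^\top\|_F^2=2\|\xi U^\top\|_F^2+2\operatorname{tr}\big((U^\top\xi)^2\big)\ge2cn\|\xi\|_F^2 .$$
The diagonal entries contribute only $n^{o(1)}\|\xi\|_F^2$. Thus $\mathsf Q'=\mathsf Q+n\Pi_{\mathcal K}$ has all its eigenvalues in $[cn,Cn]$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$.

The diagonal blocks of $\mathsf Q$ are the $K_i$, and its off-diagonal part has Frobenius norm $O(n)$. Let $\mathsf D=\operatorname{diag}(K_i)$. The matrix $\mathsf D^{-1/2}\mathsf Q'\mathsf D^{-1/2}-I$ then has nonnegative trace, bounded Frobenius norm, and eigenvalues at least $-1+c$. Since $\log(1+x)\ge x-Cx^2$ in this range,
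$$\det\mathsf Q'\ge c\prod_i\det K_i .$$

The variable $\tilde\xi$ ranges over a subspace of codimension $m|S|+m_*$, on which $\mathsf Q=\mathsf Q'$. By eigenvalue interlacing,
$$\int e^{-\mathsf Q(\tilde\xi)/2}\,d\tilde\xi\le C(2\pi)^{nm/2}(Cn)^{(m|S|+m_*)/2}\prod_i(\det K_i)^{-1/2}.\tag{A.6}$$

*The quartic correction.* We have $H(\tilde\xi)\ge\mathsf Q(\tilde\xi)/2-Cn\sum_i|\tilde\xi_i|^4$. Let $\psi(x)=|x|^4$ for $|x|\le r_0$, continued along its tangent in $|x|$ beyond $r_0$. Then $\psi$ is convex, and $\psi(x)\le\min(|x|^4,4r_0^2|x|^2)$.

The Gaussian measure in (A.6) has covariance at most $(C/n)I$. By Jensen's inequality, its expectation of the convex function $\exp(Cn\sum_i\psi(\tilde\xi_i))$ is at most the expectation under $N(0,(C/n)I)$. That expectation factors over the rows and is at most $(1+C/n)^n$. So (A.6) also bounds the integral of $e^{-H(\tilde\xi)}$ over $\max_i|\tilde\xi_i|\le r_0$, up to a constant.

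Finally, sum over $\iota$ and $S$. Since $\sum_S(n^{C}e^{-n^{0.3}})^{|S|}=1+o(1)$, expression (A.1) is at most $C'(\sqrt n/\eta')^{m_*}\prod_i\det(2\pi K_i)^{-1/2}$. ∎

## References

[1] M. T. Schaub, S. Segarra, and J. N. Tsitsiklis, *Blind identification of stochastic block models from dynamical observations*, arXiv:1905.09107.

[2] H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, *Blind community detection from low-rank excitations of a graph filter*, arXiv:1809.01485.

[3] T. M. Roddenberry, M. T. Schaub, H.-T. Wai, and S. Segarra, *Exact blind community detection from signals on multiple graphs*, arXiv:2001.10944.

[4] T. Hoffmann, L. Peel, R. Lambiotte, and N. S. Jones, *Community detection in networks with unobserved edges*, arXiv:1808.06079.

[5] Y. Xing, X. He, H. Fang, and K. H. Johansson, *Community structure recovery and interaction probability estimation for gossip opinion dynamics*, Automatica, 2023.

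[6] A. Davison and O. G. Ward, *Community detection from aggregated relational data: Identifiability and spectral recovery*, arXiv:2610.03937.

[7] M. Dreveton, P. Mürmann, and P. Thiran, *Estimation and recovery of a planted dense subgraph from a single network cascade*, arXiv:2610.08766.

[8] P. Bickel, D. Choi, X. Chang, and H. Zhang, *Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels*, Ann. Statist., 2013.

[9] D. G. Kendall, *Hunting quanta*, Philos. Trans. Roy. Soc. London Ser. A, 1974.

[10] M. Bayati, M. Lelarge, and A. Montanari, *Universality in polytope phase transitions and message passing algorithms*, Ann. Appl. Probab., 2015.

[11] B. D. McKay and N. C. Wormald, *Asymptotic enumeration by degree sequence of graphs of high degree*, European J. Combin., 1990.

[12] A. Barvinok and J. A. Hartigan, *The number of graphs and a random graph with a given degree sequence*, Random Structures Algorithms, 2013.

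[13] G. S. Lueker, *Exponentially small bounds on the expected optimum of the partition and subset sum problems*, Random Structures Algorithms, 1998.

[14] H. H. Nguyen, *On the least singular value of random symmetric matrices*, Electron. J. Probab., 2012; arXiv:1102.1476.
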